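# Asymptotic Normality of Survey-Weighted Kernel Regression: A Necessary and Sufficient Condition on the Sampling Frame

Claude

*Autonomous unpublished manuscript*

**Abstract**

Survey samples are drawn with unequal probabilities and dependent selections, so central limit theorems for weighted estimators are usually proved one sampling plan at a time. This paper determines when the probability weighted local constant estimator with mixed data can do without such a theorem. I assume deterministic bandwidths, standard kernel and moment conditions, and weights of a common order of magnitude. There are three results. First, for an i.i.d. population and at almost every regular point $x$, the studentized estimator is asymptotically standard normal under every design with a bounded design effect if and only if $E(\alpha\mu^2\mid X=x)=0$. Here $\mu$ is the mean of the error given the regressors and the design variables, and $\alpha$ is the conditional probability, given the design variables, of the regressor value actually taken. Second, when the condition fails and the inclusion probabilities are a fixed function of the design variables bounded away from zero and one, I find all the limit laws that the usual second-order conditions allow. Agreement with Poisson sampling up to any fixed order then does not guarantee normality. Third, under a growth condition, normality extends to growing clusters whose members are independent given their design variables and cluster effects. The results correct the variance formula and the normality theorem of Clair (2016).

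**Keywords:** Nonparametric regression, complex surveys, combined inference, endogenous sampling, limited independence.

## 1 Introduction

A survey designer starts from a frame, which records some information about each member of the population, and uses it to choose a sample. When that information is related to the regression error, sampling is endogenous, and observations are weighted by their inverse inclusion probabilities. Weighting deals with the bias. It does not deal with the dependence between selections, about which the analyst is seldom told much.

Under combined inference, the population is generated by a model and the sample is then drawn from it by a probability design (Pfeffermann 1993). Breidt and Opsomer (2000) used weighted local polynomials to estimate population totals, and Sánchez-Borrego et al. (2014) proposed a weighted local constant estimator for mixed data. Einbeck and Augustin (2009) and Harms and Duchesne (2010) studied the bias and variance of weighted local fits.

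Clair (2016, 2019) considered the mixed data estimator under combined inference. Theorems 4.1 and 4.2 of the 2016 version state that, under conditions on first- and second-order inclusion probabilities alone, the estimator is asymptotically normal with the i.i.d. variance multiplied by a factor that does not depend on $x$. The proof of normality applies Liapunov's theorem to summands containing the inclusion indicators, which those conditions do not make independent. I show that both the variance formula and the normality can fail.

Other limit theorems for kernel regression rely on independent groups. Bhattacharya (2005) treats multi-stage samples with fixed cluster sizes. Shimizu (2025) and Noack, Olma and Rothe (2026) allow growing clusters, but do not study outcome-dependent selection that links different clusters. For general designs, asymptotic normality of the Horvitz–Thompson estimator is often assumed (Boistard, Lopuhaä & Ruiz-Gazen 2017). Chen (2026) has shown that for population totals it does not follow even from exact agreement with simple random sampling (SRS) in first- and second-order inclusion probabilities.

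The question I ask is therefore this: for which frames is the weighted kernel estimator asymptotically normal no matter how the frame is used? For i.i.d. populations, comparable weights and bounded design effects, Theorem 3.4 answers it at almost every regular point. Normality can fail only if the frame reveals the exact value of the regressors with positive probability and, for the same units, carries information about the error. In particular, a design may use the outcome and all but one of the continuous regressors, provided the remaining one is still continuously distributed. Theorem 3.5 describes every limit that can occur when the condition fails, for sampling rates bounded away from zero and one. To my knowledge, neither characterization has appeared before.

Several ideas are borrowed. That localization weakens dependence is known from time series (Robinson 1983), where it is called whitening by windowing (Hart 1996). Combining limit theorems by conditioning is standard in two-phase sampling (Chen & Rao 2007). That limited independence does not imply a central limit theorem is shown by Janson (1988) and Pruss (1998). My construction of designs adapts the duality argument of O'Donnell and Zhao (2018) to unequal probabilities.

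Section two describes the populations and sampling plans. Section three defines the estimator and states its properties, first in general, then for i.i.d. populations, and finally for clustered data. Section four concludes. Proofs are in Appendix A.

## 2 Sampling methods

### 2.1 Frames and designs

Unit $i$ of the population $U=\{1,\dots,N\}$ has regressors $x_i$, an outcome $y_i$ and a frame variable $z_i$. Each triple is distributed as $(X,Y,Z)$, whose law does not depend on $N$, and $Z$ takes values in a standard Borel space. The variable $z_i$ contains everything about unit $i$ that the design may use. It may also contain latent cluster effects, and the analyst need not observe it.

A design is a law $p_N(S\mid\mathbf z)$ for the sample $S\subset U$ given $\mathbf z=(z_1,\dots,z_N)$. Let $I_i=\mathbf 1(i\in S)$, let $\pi_i$ and $\pi_{ij}$ be the inclusion probabilities given $\mathbf z$, and let $w_i=1/\pi_i$. The subscript $P$ denotes moments under the design given $\mathbf z$. Moments without a subscript refer to the model and the design together.

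**Assumption 2.1** (Population). *Given $\mathbf z$, the pairs $(x_i,y_i)$ are independent of one another and of $S$, and $(x_i,y_i)$ has the law of $(X,Y)$ given $Z=z_i$.*

I call the population i.i.d. if the $z_i$ are also independent. In that case the assumption excludes no design based on the data, since one may take $Z=(X,Y)$.

**Assumption 2.2** (Sample design). *There are a constant $C_0$ and numbers $Q=Q_N\in(0,1]$ and $\Gamma_N\ge1$ such that:*

*(i) almost surely, $Q/C_0\le\pi_i\le C_0Q$ for all $i$;*

*(ii) almost surely, $\operatorname{var}_P(\sum_iI_iw_ia_i)\le\Gamma_N\sum_iw_ia_i^2$ for all $a\in\mathbb R^N$;*

*(iii) $\operatorname{var}(\sum_i\phi(z_i))\le\Gamma_NQ^{-1}N\,E\phi(Z)^2$ for all square integrable $\phi$.*

The expected sample size is of order $n=NQ$, and $Q$ may tend to zero. I call $\Gamma_N$ the design effect. Part (iii) is automatic for an i.i.d. population. For statements about limit laws, (i) and (ii) need only hold on an event determined by $\mathbf z$ whose probability tends to one, because the design can be replaced by Poisson sampling off that event.

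### 2.2 Stratification, clustering and other plans

**Example 2.1** (Second-order conditions). Suppose that (i) holds and that, for a constant $C$,

$$|\pi_{ij}-\pi_i\pi_j|\le C\pi_i\pi_j/n,\qquad i\ne j. \tag{2.1}$$

The variance in (ii) is at most $\sum w_ia_i^2+(C/n)(\sum|a_i|)^2$. By the Cauchy–Schwarz inequality, (ii) holds with $\Gamma_N=1+CC_0$. When the $\pi_i$ are bounded away from zero, (2.1) is the covariance condition in Assumption 4.4 of Clair (2016).

**Example 2.2** (SRS and stratification). Suppose that $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$, as in stratified SRS with any number of strata. Since $\operatorname{var}_P(\sum I_iw_i|a_i|)\ge0$, the absolute values of the off-diagonal terms of the variance sum to no more than the diagonal terms. Hence (ii) holds with $\Gamma_N=2$.

**Example 2.3** (Two-stage sampling). Select clusters with probabilities $p_c$ by a design as in Example 2.2. Then select at most $M$ units from each chosen cluster, independently across clusters and of the first stage. Let $\hat A_c$ be the second-stage Horvitz–Thompson estimator of $A_c=\sum_{i\in c}a_i$. The variance in (ii) is at most

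$$\sum_c\frac{2A_c^2+\operatorname{var}_P\hat A_c}{p_c}\le2\sum_c\frac{E_P\hat A_c^2}{p_c}\le2M\sum_iw_ia_i^2,$$

so (ii) holds with $\Gamma_N=2M$.

## 3 Modified Nonparametric Regression Estimator

### 3.1 The estimator

Write $X=(X^c,X^d)$, with $q\ge1$ continuous components and $r\ge0$ components taking finitely many values. The model is $Y=g(X)+u$ with $E(u\mid X)=0$ and $\sigma^2(X)=E(u^2\mid X)$. For an evaluation point $x$, define

$$K(\tilde x)=\prod_{s=1}^qk\Big(\frac{\tilde x^c_s-x^c_s}{h_s}\Big)\prod_{t=1}^r\lambda_t^{\mathbf 1(\tilde x^d_t\ne x^d_t)},\qquad H=h_1\cdots h_q,$$

and abbreviate $K_i=K(x_i)$ and $K=K(X)$. The estimator and its standard error are

$$\hat g=\frac{\sum_{i\in S}w_iK_iy_i}{\sum_{i\in S}w_iK_i},\qquad \hat s^2=\frac{\sum_{i\in S}w_i^2K_i^2(y_i-\hat g)^2}{(\sum_{i\in S}w_iK_i)^2}. \tag{3.1}$$

Neither uses joint inclusion probabilities, stratum labels or cluster labels. Put

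$$g_h=\frac{E(KY)}{EK},\qquad t_N=\frac{\hat g-g_h}{\hat s}.$$

A ratio with a zero denominator is set to zero.

**Assumption 3.1.** *$X$ has a bounded density $f$ with respect to the product of Lebesgue and counting measure, and $E(|Y|^{2+\delta}\mid X)$ is bounded for some $\delta\in(0,1]$.*

**Assumption 3.2** (Kernel function). *$k$ is a bounded symmetric probability density, $k(v)\to0$ as $|v|\to\infty$, and $\kappa_2=\int v^2k(v)\,dv<\infty$. Write $\kappa=\int k^2$.*

**Assumption 3.3** (Bandwidths). *The $h_s>0$ and $\lambda_t\ge0$ are deterministic and tend to zero, and $nH/\Gamma_N\to\infty$.*

A point $x$ is *regular* if $f$, $g$ and $\sigma^2$ are continuous at $x$ and $f(x)\sigma^2(x)>0$.

The bias $g_h-g(x)$ does not involve the design. If $f$ and $g$ are twice continuously differentiable near $x^c$ in each discrete cell, it has the usual expansion (Li & Racine 2007):

$$g_h-g(x)=\kappa_2\sum_s\Big(\frac{g_{ss}}2+\frac{g_sf_s}f\Big)(x)\,h_s^2+\sum_td_t(x)\lambda_t+o\Big(\sum_sh_s^2+\sum_t\lambda_t\Big). \tag{3.2}$$

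Here $d_t(x)$ is the sum of $\{g(x^c,\tilde x^d)-g(x)\}f(x^c,\tilde x^d)/f(x)$ over the cells $\tilde x^d$ that differ from $x^d$ in coordinate $t$ only.

### 3.2 Asymptotic Properties

Let $\xi=K(Y-g_h)$ and $\xi_i=K_i(y_i-g_h)$, so that $E\xi=0$. Define

$$m(Z)=E(\xi\mid Z),\qquad\theta_N(x)=\frac{E\,m(Z)^2}{E\xi^2}\in[0,1]. \tag{3.3}$$

I call $\theta_N(x)$ the *frame share*. It is the fraction of the variance of the localized residual that the frame can predict.

An explicit variance formula requires the weights to stabilize.

**Assumption 3.4.** *For a measurable function $\pi$ with values in $[1/C_0,C_0]$, $\max_i|Qw_i-1/\pi(z_i)|\to0$ in probability. The function $\tau^2(x)=E\{u^2/\pi(Z)\mid X=x\}$ is continuous at $x$.*

As in Clair (2016), the mean squared error is computed for the linearized estimator, $\bar g=g_h+(N\,EK)^{-1}\sum_{i\in S}w_i\xi_i$.

**Theorem 3.1.** *Let Assumptions 2.1, 2.2 and 3.1–3.4 hold at a regular point $x$. Suppose either that $\Gamma_N\theta_N(x)\to0$, or that the population is i.i.d. and (2.1) holds. Then $\hat g-\bar g=o_p((nH)^{-1/2})$ and*

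$$E\{\bar g-g(x)\}^2=\{g_h-g(x)\}^2+\frac{\kappa^q\tau^2(x)}{nHf(x)}\{1+o(1)\}. \tag{3.4}$$

The moment $\tau^2$ is familiar from parametric regression under Poisson sampling (see Morikawa, Terada & Kim 2022). It differs from the quantity in Clair (2016). If $Q$ is scaled so that $E\pi(Z)=1$, equation (4.13) of that paper has $\sigma^2(x)E\{1/\pi(Z)\}$ in place of $\tau^2(x)$.

**Example 3.1.** In the exogenous design of Clair (2016, Table 2), three intervals of a uniform regressor hold 40%, 40% and 20% of the population and receive 50%, 20% and 30% of the sample. Inside these intervals $\tau^2/\sigma^2$ equals $0.8$, $2$ and $2/3$. The earlier formula gives about $1.25$ in all three.

The next theorem makes no assumption about the joint law of the inclusion indicators beyond Assumption 2.2.

**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 3.1–3.3 hold at a regular point $x$. If $\Gamma_N\theta_N(x)\to0$, then*

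$$t_N\xrightarrow{d}N(0,1).$$

*If Assumption 3.4 also holds, then $\sqrt{nH}(\hat g-g_h)\xrightarrow{d}N(0,\kappa^q\tau^2(x)/f(x))$.*

When the bias is $o((nH)^{-1/2})$, the interval $\hat g\pm1.96\,\hat s$ therefore has asymptotic coverage 95% for $g(x)$.

To evaluate the frame share, let $(X',u')$ be a copy of $(X,u)$ that is conditionally independent of it given $Z$. Define

$$\mu=E(u\mid X,Z),\qquad\alpha=\Pr(X'=X\mid X,Z).$$

Thus $\mu$ measures endogeneity, and $\alpha$ is the mass that the conditional law of $X$ given $Z$ places on the value actually taken.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. At almost every regular point $x$, for all bandwidths tending to zero,*

$$\theta_N(x)\to\theta(x):=\frac{E(\alpha\mu^2\mid X=x)}{\sigma^2(x)}. \tag{3.5}$$

Only the atoms of the conditional law survive localization. The mechanism is the one behind Wiener's classical formula for the sum of the squared atoms of a measure.

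**Example 3.2.** The limit $\theta(x)$ vanishes almost everywhere in each of the following cases.

1. Sampling is exogenous, meaning $\mu=0$. The frame may contain all the regressors.
2. $Z$ takes countably many values, as with strata defined by any function of $(X,Y)$.
3. One continuous regressor has no atoms given $Z$. For instance, if the continuous regressors have a joint density given $(Y,X^d)$, the frame may contain $Y$, $X^d$ and all continuous regressors but one.

In the last two cases $\alpha=0$. At the other extreme, $Z=(X,Y)$ gives $\theta(x)=1$.

### 3.3 A necessary and sufficient condition

Throughout this subsection the population is i.i.d., Assumptions 2.1, 3.1 and 3.2 hold, the bandwidths are deterministic and tend to zero, and $NH\to\infty$. Fix a measurable function $\pi$ with values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Poisson sampling means independent selection with probabilities $\pi(z_i)$. The main result is the following.

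**Theorem 3.4.** *Fix an integer $\ell\ge2$. At almost every regular point $x$, the following are equivalent.*

*(a) $t_N\xrightarrow{d}N(0,1)$ for every sequence of designs satisfying Assumptions 2.2 and 3.3 with bounded $\Gamma_N$.*

*(b) $t_N\xrightarrow{d}N(0,1)$ for every sequence of designs whose inclusion probabilities of orders $1,\dots,\ell$ equal those of Poisson sampling.*

*(c) $E(\alpha\mu^2\mid X=x)=0$.*

The class defined by Clair's conditions on $\pi_i$ and $\pi_{ij}$ lies between the classes in (a) and (b). Condition (c) is therefore exactly what must be added to those conditions to guarantee a standard normal limit.

To describe what happens when (c) fails, let $\mathcal P$ be the class of design sequences with $\pi_i=\pi(z_i)$ that satisfy (2.1) with $n=N$. With $\tau^2(x)=E\{u^2/\pi(Z)\mid X=x\}$, set

$$\gamma_2=\frac{E(\alpha\mu^2\mid X=x)}{\tau^2(x)},\qquad\gamma_3=\frac{E[\{1/\pi(Z)-1\}\alpha\mu^2\mid X=x]}{\tau^2(x)},\qquad\gamma_1=1-\gamma_2-\gamma_3.$$

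Since $\alpha\le1$ and $\mu^2\le E(u^2\mid X,Z)$, we have $\gamma_1\ge0$.

**Theorem 3.5.** *The following hold at almost every regular point with $\theta(x)>0$.*

*(a) For each member of $\mathcal P$, the sequence $t_N$ is tight, and every subsequential limit is the law of*

$$\sqrt{\gamma_1}\,G_1+\sqrt{\gamma_2}\,G_2+\sqrt{\gamma_3}\,D, \tag{3.6}$$

*where $G_1$ and $G_2$ are standard normal, $G_1$ is independent of $(G_2,D)$, $E(D\mid G_2)=0$ and $E(D^2\mid G_2)\le1$.*

*(b) Every law of this form is the limit of $t_N$ for some member of $\mathcal P$ with $\pi_{ij}=\pi_i\pi_j$ for all $i\ne j$.*

*(c) For each $\ell\ge2$, some member of $\mathcal P$ agrees with Poisson sampling up to order $\ell$ and gives $t_N$ a non-normal limit.*

*(d) For a member of $\mathcal P$ whose indicators are negatively associated given $\mathbf z$, $t_N\xrightarrow{d}N(0,1)$.*

The three terms of (3.6) come from the variation the frame cannot predict, the generation of the frame, and the draw of the sample. The designs in (b) and (c) may have random size, and they depend on $x$ and the bandwidths. They show what the assumptions can guarantee, while (d) shows that many familiar plans remain well behaved.

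**Corollary 3.1.** *In the setting of Theorem 3.5, $\limsup\Pr(|t_N|>c)\le c^{-2}$ for every $c\ge1$ and every member of $\mathcal P$. If $Z=(X,Y)$ and $\pi\equiv p$, the supremum over $\mathcal P$ of $\liminf\Pr(|t_N|>c)$ tends to $c^{-2}$ as $p\to0$.*

Over all frames and sampling rates, the worst asymptotic coverage of $g_h$ by the nominal 95% interval is thus $1-1.96^{-2}\approx74\%$. The smallest critical value that always gives 95% is $\sqrt{20}\approx4.47$.

### 3.4 Dependent data

Theorem 3.2 does not require independent $z_i$. If they are $\rho$-mixing with summable coefficients $\rho(j)$, Assumption 2.2(iii) holds with $\Gamma_N=1+2\sum_j\rho(j)$. Taking $z_i=x_i$ gives asymptotic normality for mixing regressors with conditionally independent errors. Theorem 4.3 of Clair (2016) states only an order of magnitude for mixing data.

Dependence within clusters need not decay at all.

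**Theorem 3.6.** *Let Assumptions 2.1, 2.2(i), 3.1 and 3.2 hold at a regular point $x$. Suppose that:*

- *the population consists of clusters of sizes $N_c$, and the frames of different clusters are independent;*
- *the sample is drawn as in Example 2.3 with $M=M_N$, and $Q\sum_cN_c^2/N\le M_N$;*
- *for some $q_1\ge1$, the first $q_1$ continuous regressors have a conditional density given $Z$ that is bounded by a constant.*

*If the bandwidths are deterministic and tend to zero, $M_N=o(nH)$ and $M_Nh_1\cdots h_{q_1}\to0$, then $t_N\xrightarrow{d}N(0,1)$.*

**Example 3.3** (The growth condition cannot be relaxed in general). Take a census of independent clusters of common size $M$, with $q=1$ and $r=0$. Let $Y=Z$ be a standard normal cluster effect, let $X$ be uniform on $[0,1]$ and independent of $Z$, and let $0<x<1$. Suppose $Mh\to\Lambda\in(0,\infty)$ and $M=o(Nh)$. With $\Gamma_N=M$, we have $\Gamma_N\theta_N\to\Lambda/\kappa$ and $t_N\xrightarrow{d}N(0,1+\Lambda/\kappa)$.

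The extra variance in this example is the term found by Shimizu (2025). That paper and Noack et al. (2026) allow forms of within-cluster dependence that Assumption 2.1 does not. Theorem 3.6 instead allows endogenous selection that is dependent across clusters, so neither type of result contains the other.

## 4 Conclusion

For the weighted local constant estimator, the need for a design-specific central limit theorem is determined by the frame. With an i.i.d. population, comparable weights and a bounded design effect, the simple standard error in (3.1) gives a standard normal limit for every design exactly when $E(\alpha\mu^2\mid X=x)=0$, at almost every regular point. When this condition fails, no finite number of orders of inclusion probabilities guarantees normality. The results are pointwise and assume deterministic bandwidths. Uniform bands and cross-validated bandwidths are not treated here.

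## A Proofs

### A.1 Preliminary results

The letter $C$ denotes constants that do not depend on $N$. Write $v_N=NH/Q$, $m=m(Z)$ and $m_i=m(z_i)$. Sums run over $U$, and $\mathcal F$ is the $\sigma$-field generated by $(\mathbf z,S)$.

For bounded measurable $\phi$ and $j=1,2$,

$$H^{-1}E\{K^j\phi(X)\}\to\Big(\int k^j\Big)^qf(x)\phi(x) \tag{A.1}$$

whenever $f\phi$ is continuous at $x$. To see this, note that cells other than $x^d$ contribute $O(\max_t\lambda_t)$. In the cell $x^d$, change variables and use dominated convergence.

Without continuity, (A.1) holds for almost every $x$, with a null set that does not depend on the bandwidths. Indeed, the part of the rescaled integral outside a large cube is uniformly small. Inside the cube, apply the strong differentiation theorem (Jessen, Marcinkiewicz & Zygmund 1935): for bounded measurable $F$ and almost every $x$, the averages of $|F-F(x)|$ over axis-parallel rectangles containing $x$ tend to zero with their diameters.

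At a regular point, (A.1) and Assumption 3.1 give $g_h\to g(x)$ and

$$\begin{aligned}&EK\sim Hf(x),&&E[K^2\{g(X)-g_h\}^2]=o(H),\\&E\xi^2\sim H\kappa^qf(x)\sigma^2(x),&&E|\xi|+E|\xi|^{2+\delta}=O(H).\end{aligned} \tag{A.2}$$

I also use the following form of Liapunov's bound. For independent centred variables $\eta_j$ with total variance $s^2$,

$$\big|Ee^{\mathrm i\sum\eta_j}-e^{-s^2/2}\big|\le2\sum_jE|\eta_j|^{2+\delta}. \tag{A.3}$$

It holds because $Ee^{\mathrm i\eta_j}$ and $e^{-E\eta_j^2/2}$ have modulus at most one, and each is within $E|\eta_j|^{2+\delta}$ of $1-E\eta_j^2/2$.

The next two lemmas assume Assumptions 2.1, 2.2 and 3.1–3.3 at a regular point.

**Lemma A.1.** *Let $\zeta$ be a function of $(X,Y,Z)$ that may depend on $N$. Let $\zeta_i$ be its value for unit $i$ and $\bar\zeta_i=E(\zeta_i\mid z_i)$. For $j=1,2$, set*

$$R_j=\sum I_iw_i^j\zeta_i-\sum w_i^{j-1}\bar\zeta_i,\qquad R_0=\sum\bar\zeta_i-NE\zeta.$$

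*(a) $ER_j^2\le C\Gamma_NNQ^{1-2j}E\zeta^2$ and $ER_0^2\le\Gamma_NNQ^{-1}E\zeta^2$.*

*(b) If $E|\zeta|^{1+\delta/2}=O(H)$, then $E|R_j|=o(NHQ^{1-j})$ and $E|R_0|=o(NH)$.*

*Proof.* Write

$$R_j=\sum I_iw_i^j(\zeta_i-\bar\zeta_i)+\sum(I_iw_i-1)w_i^{j-1}\bar\zeta_i.$$

Given $\mathcal F$, the terms of the first sum are independent and centred, so its second moment is at most $\sum E(w_i^{2j-1}\zeta_i^2)$. By Assumption 2.2(ii), the second sum has second moment at most $\Gamma_N\sum E(w_i^{2j-1}\bar\zeta_i^2)$. Assumption 2.2(i) now gives the bound on $R_j$, and Assumption 2.2(iii) gives the bound on $R_0$.

For (b), split $\zeta$ according to whether $|\zeta|\le b$, where $b\ge1$ is fixed. After division by the stated rates, the part above $b$ contributes $O(b^{-\delta/2})$ in $L^1$. The part below $b$ has second moment $O(bH)$, so by (a) it contributes $O(\{b\Gamma_N/(nH)\}^{1/2})$. Let $N\to\infty$ and then $b\to\infty$. ∎

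Define

$$\begin{aligned}T_1&=\sum I_iw_i(\xi_i-m_i),&T_2&=\sum I_iw_im_i,\qquad T=T_1+T_2,\\V_N&=\sum w_iE(\xi_i^2\mid z_i),&W_N&=\sum I_iw_i^2\operatorname{var}(\xi_i\mid z_i).\end{aligned}$$

**Lemma A.2.** *(a) Both $V_N/v_N$ and $v_N/V_N$ are $O_p(1)$, and $W_N=V_N-\sum w_im_i^2+o_p(v_N)$. Moreover,*

$$\hat g-g_h=\frac{T}{NHf(x)}\{1+o_p(1)\},\qquad t_N=\frac T{\sqrt{V_N}}\{1+o_p(1)\}.$$

*(b) For any $\mathcal F$-measurable $b_N=O_p(1)$,*

$$E\big(e^{\mathrm ib_NT_1/\sqrt{v_N}}\mid\mathcal F\big)-e^{-b_N^2W_N/(2v_N)}\to0\quad\text{in probability}.$$

*Proof.* Apply Lemma A.1(b) to $\xi^2$. It shows that $(NH)^{-1}\sum E(\xi_i^2\mid z_i)\to\kappa^qf(x)\sigma^2(x)>0$ in $L^1$, which with Assumption 2.2(i) gives the order of $V_N$. It also shows that $\sum I_iw_i^2\xi_i^2=V_N+o_p(v_N)$. Applying the lemma to $\operatorname{var}(\xi\mid Z)$ gives the expansion of $W_N$. Applying it to $K$ and $K^2$ gives

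$$\sum I_iw_iK_i=NH\{f(x)+o_p(1)\},\qquad\sum I_iw_i^2K_i^2=O_p(v_N).$$

The expansion of $\hat g-g_h=T/\sum I_iw_iK_i$ follows. By Lemma A.1(a), $ET^2\le C\Gamma_Nv_N$, so $\hat g-g_h=O_p(\{\Gamma_N/(nH)\}^{1/2})=o_p(1)$.

Let $\hat V$ be the numerator of $\hat s^2$. The triangle inequality gives

$$\Big|\hat V^{1/2}-\Big(\sum I_iw_i^2\xi_i^2\Big)^{1/2}\Big|\le|\hat g-g_h|\Big(\sum I_iw_i^2K_i^2\Big)^{1/2}=o_p(v_N^{1/2}).$$

Hence $\hat V/V_N\to1$ in probability. Since $t_N=T/\hat V^{1/2}$ with probability tending to one, (a) follows.

For (b), apply (A.3) conditionally on $\mathcal F$. The sum of the conditional $(2+\delta)$th absolute moments of the terms of $T_1/\sqrt{v_N}$ has expectation at most

$$CNHQ^{-1-\delta}v_N^{-1-\delta/2}=C(nH)^{-\delta/2}\to0.\qquad∎$$

### A.2 Proof of Theorem 3.1

Apply Lemma A.1(b) to $\xi^2/\pi(Z)$. By (A.1) and (A.2), $H^{-1}E\{\xi^2/\pi(Z)\}\to\kappa^qf(x)\tau^2(x)$. The maximum in Assumption 3.4 is bounded and tends to zero in probability. Therefore

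$$V_N/v_N\to\kappa^qf(x)\tau^2(x)\quad\text{in }L^1. \tag{A.4}$$

We have $ET=0$, $E(T_1\mid\mathcal F)=0$ and $ET_1^2=EV_N-E\sum w_im_i^2$. It follows that

$$ET^2-EV_N=ET_2^2-E\sum w_im_i^2=\sum_{i\ne j}E(w_iw_j\pi_{ij}m_im_j).$$

Lemma A.1(a) applied to $m$, which has mean zero, shows that the middle expression is $O(\Gamma_N\theta_Nv_N)$. This is $o(v_N)$ in the first case of the theorem.

In the second case, $w_iw_j\pi_{ij}=1+O(1/n)$ uniformly, $E(m_im_j)=0$ and $E|m_im_j|=O(H^2)$. The last expression is then $O(N^2H^2/n)=O(Hv_N)$.

In both cases $ET^2\sim v_N\kappa^qf(x)\tau^2(x)$. Dividing by $(N\,EK)^2$ gives (3.4). Since $T=O_p(v_N^{1/2})$, Lemma A.2(a) gives $\hat g-\bar g=o_p((nH)^{-1/2})$. ∎

### A.3 Proof of Theorem 3.2

By Lemma A.1(a), $ET_2^2=O(\Gamma_N\theta_Nv_N)=o(v_N)$. Also $E\sum w_im_i^2=O(\theta_Nv_N)=o(v_N)$, so $W_N/V_N\to1$ in probability.

Take $b_N=t\sqrt{v_N/V_N}$ in Lemma A.2(b). Bounded convergence gives $Ee^{\mathrm itT_1/\sqrt{V_N}}\to e^{-t^2/2}$. Lemma A.2(a) now yields $t_N\xrightarrow{d}N(0,1)$. The second statement follows from (A.4). ∎

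### A.4 Proof of Theorem 3.3

I prove a more general statement, which is needed below. For bounded measurable $\omega=\omega(Z)$ and almost every regular $x$,

$$H^{-1}E(\omega m^2)\to\kappa^qf(x)E(\omega\alpha\mu^2\mid X=x). \tag{A.5}$$

The theorem is the case $\omega=1$, combined with (A.2).

Let $m_0=E(Ku\mid Z)$. By (A.2), $E(m-m_0)^2=o(H)$ and $Em_0^2=O(H)$, so $m$ may be replaced by $m_0$. With $K'=K(X')$, conditional independence gives $E(\omega m_0^2)=E(\omega KK'uu')$. Split this expectation according to whether $X=X'$.

Given $(Z,X,X')$, the mean of $uu'$ is the product of $E(u\mid X,Z)$ and $E(u'\mid X',Z)$. On $\{X=X'\}$ this product is $\mu^2$. Hence

$$E\{\omega KK'uu'\mathbf 1(X=X')\}=E(K^2\omega\alpha\mu^2).$$

By (A.1), this term has the limit in (A.5) for almost every $x$.

For the other term, use

$$KK'|uu'|\le\tfrac12\sqrt{KK'}\,(Ku^2+K'u'^2).$$

By symmetry, it is enough to show that $J_N=E\{\sqrt{KK'}\,Ku^2\mathbf 1(X\ne X')\}$ is $o(H)$.

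Let $d(x,x')=\|x^c-x'^c\|+\mathbf 1(x^d\ne x'^d)$ and $\bar K=(\sup k)^q$. For a fixed integer $j\ge1$,

$$\beta_N=\sup\{K(\tilde x):d(\tilde x,x)>1/(2j)\}\to0,$$

because $k$ vanishes at infinity and the bandwidths tend to zero. If $d(X,X')>1/j$, at least one of $K$ and $K'$ is at most $\beta_N$. Put

$$\phi_j(X)=E[u^2\mathbf 1\{0<d(X,X')\le1/j\}\mid X].$$

Then

$$J_N\le\bar K\,E\{K\phi_j(X)\}+(\bar K\beta_N)^{1/2}E(Ku^2).$$

The functions $\phi_j$ are bounded and do not depend on $x$ or $N$. By (A.1), outside one null set, $\limsup J_N/H\le\bar Kf(x)\phi_j(x)$ for every $j$. By dominated convergence, $f\phi_j\downarrow0$ almost everywhere. Thus $J_N=o(H)$. ∎

### A.5 Proof of Theorem 3.5

The construction rests on the following lemma. Let $P_0$ be Poisson sampling with probabilities $\pi_i\in[\epsilon,1-\epsilon]$, with expectation $E_0$. Put $\chi_i=(I_i-\pi_i)/\sqrt{\pi_i(1-\pi_i)}$, and let $\varphi$ be the standard normal density.

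**Lemma A.3.** *Fix $\ell\ge2$. Let $\psi\ge0$ be smooth and bounded, with bounded derivatives of every order, and suppose $\psi\varphi$ has the same moments of orders $0,\dots,\ell$ as $\varphi$. For each unit vector $e\in\mathbb R^N$ there is a design with the same inclusion probabilities as $P_0$ up to order $\ell$, such that the law of $L=\sum e_i\chi_i$ under it converges weakly to $\psi\varphi$ as $\max_i|e_i|\to0$. The convergence is uniform in $N$ and $(\pi_i)$, and the design can be chosen as a Borel function of $(e,(\pi_i))$.*

*Proof.* I first tilt $P_0$ by $\psi(L)$ and then repair the inclusion probabilities.

For $A\subset U$, write $\chi_A=\prod_{i\in A}\chi_i$ and $e_A=\prod_{i\in A}e_i$. The $\chi_A$ form an orthonormal basis under $P_0$. Let $\chi_i^*$ be uniform on the interval between the two values of $\chi_i$. Direct calculation gives the zero-bias identity $E_0\{\chi_iF(\chi_i)\}=EF'(\chi_i^*)$ for smooth $F$ (Goldstein & Reinert 1997). Applying it to each $i\in A$ gives

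$$E_0\{\psi(L)\chi_A\}=e_A\,E\psi^{(|A|)}(L_A),$$

where $L_A$ is $L$ with $\chi_i$ replaced by an independent $\chi_i^*$ for $i\in A$. For $|A|\le\ell$, we have $|L_A-L|\le2\ell\epsilon^{-1/2}\max_i|e_i|$.

By (A.3), $L$ is asymptotically standard normal under $P_0$. Hence, uniformly over sets with $|A|=j\le\ell$,

$$E\psi^{(j)}(L_A)\to\int\psi^{(j)}\varphi=(-1)^j\int\psi\varphi^{(j)}=\mathbf 1(j=0).$$

The last equality holds because $\varphi^{(j)}$ is a polynomial of degree $j$ times $\varphi$, and the moments match.

Put $\phi=\psi(L)/E_0\psi(L)$, or $\phi=1$ if the denominator vanishes. Under the law $\phi P_0$, the distribution of $L$ tends to $\psi\varphi$. Since $\sum_{|A|=j}e_A^2\le1$,

$$\eta^2:=\sum_{1\le|A|\le\ell}\{E_0(\phi\chi_A)\}^2\to0. \tag{A.6}$$

Let $\mathcal K$ be the set of functions $\phi'\ge0$ with $E_0(\phi'p)=E_0p$ for every polynomial $p$ of degree at most $\ell$ in the indicators. These are the densities of the designs that agree with $P_0$ up to order $\ell$. The set is convex and compact and contains $1$. The minimax theorem and linear programming duality give

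$$\min_{\phi'\in\mathcal K}E_0|\phi-\phi'|=\max_{|F|\le1}\Big\{E_0(F\phi)-\min_{p\ge F,\ \deg p\le\ell}E_0p\Big\}.$$

A minimizing $p$ satisfies $p\ge-1$. It also satisfies $E_0p\le1$, since the constant $1$ is feasible. Therefore $E_0|p|\le E_0(p+2)\le3$.

The hypercontractive inequality for product measures states that $\|p\|_4\le C(\ell,\epsilon)\|p\|_2$ for polynomials of degree at most $\ell$ in independent binary variables whose probabilities lie in $[\epsilon,1-\epsilon]$ (O'Donnell 2014, Chapter 10). Together with Hölder's inequality $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, it gives $\|p\|_2\le3C(\ell,\epsilon)^2$. Thus

$$E_0(F\phi)-E_0p\le E_0\{p(\phi-1)\}\le3C(\ell,\epsilon)^2\eta.$$

By (A.6), the nearest member of $\mathcal K$ is at vanishing total variation distance from $\phi P_0$, so it gives $L$ the same limit. Among the nearest members, choose the one of least Euclidean norm. This choice is a semialgebraic, hence Borel, function of $(\phi,(\pi_i))$. ∎

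I now prove the theorem. Every member of $\mathcal P$ satisfies Assumption 2.2 with $Q=1$ and bounded $\Gamma_N$. Fix a regular $x$ with $\theta(x)>0$ at which (A.1) holds for $\tau^2$ and (A.5) holds for $\omega=1$ and $\omega=1/\pi$. Then $\gamma_2,\gamma_3>0$.

**Reduction.** Let $s_N^2=NH\kappa^qf(x)\tau^2(x)$, and define

$$B_N=s_N^{-1}\sum m_i,\qquad D_N=s_N^{-1}\sum(I_iw_i-1)m_i,\qquad c_N^2=s_N^{-2}\sum(w_i-1)m_i^2.$$

Lemma A.1(b), Lemma A.2(a) and (A.5) give $V_N/s_N^2\to1$ and $W_N/s_N^2\to\gamma_1$ in probability, and $c_N^2\to\gamma_3$ in $L^1$. Also $T_2/s_N=B_N+D_N$ is $\mathcal F$-measurable, and $T/s_N=O_p(1)$. Lemma A.2 therefore shows that $t_N$ is tight and that

$$Ee^{\mathrm it\,t_N}=e^{-\gamma_1t^2/2}\,Ee^{\mathrm it(B_N+D_N)}+o(1). \tag{A.7}$$

By (A.3) and (A.5), $B_N\xrightarrow{d}N(0,\gamma_2)$. Finally, (2.1) and $E|m|=O(H)$ give

$$E\Big[s_N^{-2}\sum_{i\ne j}w_iw_j|m_im_j|\,|\pi_{ij}-\pi_i\pi_j|\Big]=O(H). \tag{A.8}$$

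Hence $E_PD_N=0$ and $E_PD_N^2\to\gamma_3$ in $L^1$.

**Part (a).** From any subsequence, extract one along which $(B_N/\sqrt{\gamma_2},D_N/\sqrt{\gamma_3})$ converges in law, say to $(G_2,D)$. Let $F\ge0$ be bounded and continuous. Since $B_N$ is a function of $\mathbf z$,

$$E\{F(B_N/\sqrt{\gamma_2})D_N\}=0,\qquad E\{F(B_N/\sqrt{\gamma_2})D_N^2\}/\gamma_3\to EF(G_2).$$

The $D_N$ are uniformly integrable, so $E\{F(G_2)D\}=0$. Fatou's lemma gives $E\{F(G_2)D^2\}\le EF(G_2)$. These relations imply the two conditional moment restrictions, and (A.7) gives (3.6).

**Part (b).** First consider a simple target. Partition the line into finitely many intervals $J_j$. Suppose that, given $G_2\in J_j$, the variable $D$ is independent of $G_2$ and has a smooth, compactly supported density $\psi_j\varphi$ with mean zero and variance one.

Given $\mathbf z$, put $e_i=\sqrt{w_i-1}\,m_i/(s_Nc_N)$. Then $e$ is a unit vector and $D_N=c_N\sum e_i\chi_i$. We have $\max_i|e_i|\to0$ in probability, because $c_N^2\to\gamma_3>0$ and

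$$E\sum|m_i/s_N|^{2+\delta}=O((NH)^{-\delta/2}).$$

When $B_N/\sqrt{\gamma_2}\in J_j$, use the design of Lemma A.3 with $\psi=\psi_j$ and $\ell=2$. If $c_N=0$, use Poisson sampling. The resulting design has $\pi_{ij}=\pi_i\pi_j$, and $(B_N/\sqrt{\gamma_2},D_N/\sqrt{\gamma_3})\xrightarrow{d}(G_2,D)$. By (A.7), it attains (3.6).

Next I show that every admissible pair $(G_2,D)$ is a weak limit of simple targets. On each interval of a partition, replace the conditional law of $D$ given $G_2$ by its average over that interval. This does not change the joint law of $D$ and the interval containing $G_2$. The new pairs therefore converge to $(G_2,D)$ as the mesh tends to zero on bounded sets.

Each averaged law has mean zero and variance at most one. Clip it at a large level, recentre it, and shrink it slightly, so that its variance is below one. Add a small centred noise with a smooth, compactly supported density, keeping the variance below one. Then mix in, with small weight, a centred smooth compactly supported density whose variance brings the total to exactly one. Each of these changes can be made arbitrarily small in the weak topology.

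Finally, the set of attainable limits is weakly closed. Given attainable laws converging to a law $\mathcal L$, use the $j$th design sequence for $N_j\le N<N_{j+1}$. Choose $N_j$ so that, from $N_j$ on, the law of $t_N$ under that sequence is within Lévy distance $1/j$ of its limit. The spliced sequence attains $\mathcal L$.

**Part (c).** Choose a nonzero smooth compactly supported $\psi_0$ with $|\psi_0|\le1$ and $\int s^j\psi_0(s)\varphi(s)\,ds=0$ for $0\le j\le\ell$. Such a function exists because these are finitely many linear constraints. Apply the construction above with a single interval, $\psi=1+\psi_0$, and order $\ell$.

The limit is $\sqrt{1-\gamma_3}\,G+\sqrt{\gamma_3}\,D$, where $G$ is standard normal and $D$ is independent of $G$ with density $\psi\varphi$. It has mean zero and variance one. If it were normal, dividing characteristic functions would show that $D$ is standard normal, which contradicts $\psi_0\ne0$.

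**Part (d).** Newman's (1984) inequality states that, for negatively associated $I_j$ and real $b_j$,

$$\Big|Ee^{\mathrm i\sum b_jI_j}-\prod_jEe^{\mathrm ib_jI_j}\Big|\le C\sum_{i<j}|b_ib_j\operatorname{cov}(I_i,I_j)|,$$

with an absolute constant $C$. By (A.8), the characteristic function of $D_N$ given $\mathbf z$ differs from its value under Poisson sampling by $O_p(H)$. By (A.3), that value tends to $e^{-\gamma_3t^2/2}$ in probability. So $D_N$ is asymptotically normal and independent of $B_N$, and (A.7) gives a standard normal limit. ∎

### A.6 Proofs of Theorem 3.4 and Corollary 3.1

In Theorem 3.4, (c) implies (a) by Theorems 3.2 and 3.3. The designs in (b) satisfy Assumptions 2.2 and 3.3 with $Q=\Gamma_N=1$, so (a) implies (b). If (c) fails, Theorem 3.5(c) shows that (b) fails. ∎

For the corollary, every variable of the form (3.6) has second moment at most one. The upper bound follows from Chebyshev's inequality and the portmanteau theorem.

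If $Z=(X,Y)$ and $\pi\equiv p$, then $(\gamma_1,\gamma_2,\gamma_3)=(0,p,1-p)$. For $b>c$, let $D$ be independent of $G_2$, equal to each of $\pm b$ with probability $1/(2b^2)$, and zero otherwise. By Theorem 3.5(b), some design has

$$\Pr(|t_N|>c)\to\Pr(|\sqrt p\,G_2+\sqrt{1-p}\,D|>c).$$

The right side tends to $b^{-2}$ as $p\to0$. Now let $b\downarrow c$. ∎

### A.7 Proofs of Theorem 3.6 and Example 3.3

Independence across clusters and the Cauchy–Schwarz inequality give $\operatorname{var}(\sum\phi(z_i))\le\sum_cN_c^2\,E\phi(Z)^2$. With Example 2.3, this shows that Assumptions 2.2 and 3.3 hold with $\Gamma_N=2M_N$.

The bounded conditional density gives $E(K\mid Z)\le Ch_1\cdots h_{q_1}$. Also,

$$m^2\le E(K\mid Z)\,E\{K(Y-g_h)^2\mid Z\}.$$

Taking expectations and using (A.2) yields $\theta_N=O(h_1\cdots h_{q_1})$. Theorem 3.2 now applies. ∎

In Example 3.3, $g_h=0$, $m_i=z_i\,EK$, $EK\sim h$ and $E\xi^2\sim\kappa h$. Hence $\theta_N\sim h/\kappa$, and both $V_N/v_N$ and $W_N/v_N$ tend to $\kappa$ in probability. The $\mathcal F$-measurable term $T_2$ is exactly normal, with mean zero and variance $NM(EK)^2\sim\Lambda v_N$. By Lemma A.2(b), $T_1/\sqrt{v_N}$ is asymptotically $N(0,\kappa)$ and independent of $T_2/\sqrt{v_N}$. Lemma A.2(a) gives $t_N\xrightarrow{d}N(0,1+\Lambda/\kappa)$. ∎
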